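# Second-Order Smoothness Makes Local Steps Useful: Nearly Tight Round Complexity for Nonconvex Federated Optimization with Sign Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sign methods save communication by sending signs and by taking $K$ local steps between messages. For objectives with a Lipschitz Hessian, the known guarantee for federated signSGD with momentum shows no gain from the local steps. We determine how large a gain is possible for any method.

Consider $n$ workers with stochastic gradients of variance at most $\sigma^2$, and a nonconvex objective with Lipschitz gradient and Hessian. Suppose that the workers share one distribution, $\epsilon$ is small, and $K$ lies between a problem-dependent constant and $\sigma^2/\epsilon^2$. In the worst case over dimensions, finding an $\epsilon$-stationary point then takes
$$K^{-1/8}\epsilon^{-7/4}+\epsilon^{-7/2}/(nK)$$
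rounds, up to problem constants and a factor $\log n$. For large $n$ and $\epsilon\lesssim n^{-4/7}$, linear speedup therefore takes $n^{1/7}\epsilon^{-3/2}$ rounds, up to logarithms of $n$. Every method without local steps needs order $\epsilon^{-7/4}$ rounds. We also obtain matching bounds for heterogeneous data under Hessian similarity. The lower bound covers all randomized algorithms with unlimited messages. The upper bound needs no bounded gradients, and it holds with one more logarithmic factor when each worker sends a single sign vector per round.

## 1. Introduction

We study the distributed problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where worker $i$ can draw stochastic gradients of $f_i$. Training lasts $R$ rounds, and each worker draws at most $K$ gradients per round. The goal is a point with $\|\nabla f(x)\|\le\epsilon$.

Sun et al. (2023) brought second-order smoothness into the analysis of signSGD (Bernstein et al., 2018). On one machine, they showed that momentum with extrapolated queries improves the rate from $T^{-1/4}$ to $T^{-2/7}$. They then added majority vote and local steps. Their federated bound (Theorem 4 there) takes $K=R^{1/4}$, and it contains a term of order $R^{-1/4}$ and an error floor of order $n^{-1/2}$. So the gain from smoothness is lost, and the local steps bring nothing in return.

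With a Lipschitz gradient alone, local steps cannot be expected to help much. The better of minibatch SGD and single-machine SGD is then essentially optimal (Woodworth, 2021). The question that remains is the following.

> *Under second-order smoothness, how many rounds can local steps save, and can sign messages realize the saving?*

We answer both parts up to logarithmic factors. Table 1 shows the result for a common data distribution.

| Method | Gradient norm after $R$ rounds | Rounds for time $KR=\mathcal O(\epsilon^{-7/2}/n)$ |
|---|---|---|
| Federated sign momentum (Sun et al., 2023) | $R^{-1/4}+n^{-1/2}$ | not reached |
| One worker (Cutkosky & Mehta, 2020) | $(KR)^{-2/7}$ | not reached |
| FedAvg (Glasgow et al., 2022) | $K^{-1/5}R^{-2/5}+(nKR)^{-1/4}$ | not reached |
| Minibatching Patitucci et al. (2025) | $R^{-4/7}+(nKR)^{-2/7}$ | $\epsilon^{-7/4}$ |
| **Algorithm 2** | $K^{-1/14}R^{-4/7}+(nKR)^{-2/7}$ | $n^{1/7}\epsilon^{-3/2}$ |
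| **Lower bound, up to logarithms of $n$** | $K^{-1/14}R^{-4/7}+(nKR)^{-2/7}$ | $n^{1/7}\epsilon^{-3/2}$ |

*Table 1. Guarantees with Lipschitz gradient and Hessian, with problem constants suppressed. In the last two rows, the middle column is for $K\lesssim R^{4/3}$. The right column is for large $n$ and $\epsilon\lesssim n^{-4/7}$. The lower bound is in high dimension. Some earlier results need further assumptions on the gradients or the noise.*

### 1.1. Additional related works

**Sign methods.** Jiang et al. (2025) sharpened the bounds of Sun et al. (2023). Jiang, Li and Zhang (2026) removed the floor of majority vote by tracking the gradient at the server, under mean-squared smoothness. Neither obtains a gain from local steps.

**Local steps.** The closest work is Woodworth et al. (2021), on convex objectives. Their lower bound for Lipschitz Hessians already contains the curvature scale $\sqrt{\rho\sigma}K^{-1/4}$ that governs our result, and it left a gap to the upper bound of Yuan and Ma (2020). Our lower bound borrows their saturated springs and the design of their oracle. The nonconvex FedAvg bound in Table 1 improves on neither our rate nor the one-worker rate, and its first term meets them only when $K$ is of order $R^{4/3}$.

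Bullins et al. (2021) and Patel et al. (2022) use stronger oracles, namely Hessian-vector products or several gradients of one smooth sample. Tovmasyan et al. (2026) give sharp rates for SCAFFOLD under Hessian similarity.

**Stationary points.** We use the zero-chain and rotation method of Carmon et al. (2020) and Arjevani et al. (2023). The exponent $7/2$ for one stochastic worker is known to be optimal (Arjevani et al., 2020), as is the exponent $7/4$ for exact gradients (Zhou, 2026). We claim neither as new.

Our outer loop combines three known ideas:

- midpoint gradients (Cutkosky et al., 2023; Patitucci et al., 2025);
- restarts (Li & Lin, 2022);
- proximal steps with relative error (Monteiro & Svaiter, 2013).

Letting one worker solve the proximal problem follows Shamir et al. (2014) and Kovalev et al. (2022).

### 1.2. Why can local steps help?

This subsection is informal. Let $\rho$ be the Lipschitz constant of the Hessian. A worker can measure curvature by querying a point extrapolated to distance $h$, in the spirit of Arnold et al. (2019). With $K$ samples, the measurement has bias $\rho h$ and noise $\sigma/(h\sqrt K)$. The best choice of $h$ gives resolution $\sqrt{\rho\sigma}K^{-1/4}$.

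One worker can deal with curvature above this level during a single round. Curvature below it must be handled across rounds, by momentum. The problem should therefore behave as if its smoothness constant were $\sqrt{\rho\sigma}K^{-1/4}$.

The obstacle is that the local proximal problem may be indefinite or singular. We avoid searching for negative curvature by solving a system with an imaginary shift, a classical device for indefinite equations (Erlangga et al., 2004). The shifted system is strongly monotone for every Hessian. We show that its real and imaginary parts, added with the right sign, give a proximal step with small relative error.

### 1.3. Contributions

All results are under Assumptions 1–4 below.

- Theorem 1 gives a momentum method with local solves whose round bound has no dependence on $d$ and no logarithms. Restricting messages to one sign vector per round costs one logarithmic factor.
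- Theorem 2 gives a lower bound for all randomized algorithms, for small $\epsilon$ and in high dimension.
- Theorem 3 shows that the two match within a factor $\mathcal O(\log n)$ when $L^4/(\rho\sigma)^2\le K\le\sigma^2/\epsilon^2$, for every level of heterogeneity.
- Corollary 1 derives the $n^{1/7}$ law for linear speedup with a common distribution.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and tensors. We set $\mathrm{Sign}(0)=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Momentum with Local Solves

### 2.1. Assumptions

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *A query by worker $i$ at $x$ uses fresh independent randomness. It returns $g_i(x)$ with $\mathbb Eg_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.*

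**Assumption 3.** *The Hessian $\nabla^2f$ is $\rho$-Lipschitz.*

**Assumption 4.** *Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.*

A common distribution gives $\delta=0$. If every $f_i$ is $L$-smooth, then Assumption 4 holds with $\delta=2L$. We take $\sigma,\rho>0$, and algorithms know all parameters.

Within a round, each worker makes at most $K$ sequential queries. A query may depend on that worker's earlier answers, on messages received before the round, and on shared randomness. We consider two ways to communicate between rounds.

- In the *unrestricted model*, the workers may share everything.
- In the *sign model*, each worker sends at most one vector in $\{\pm1\}^d$ to a server, and the server broadcasts at most one such vector.

An algorithm *succeeds* if, on every instance, its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$. We write
$$\lambda=\sqrt{\rho\epsilon},\qquad N=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad s=\frac{\sigma}{\epsilon\sqrt K}.\tag{2}$$

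### 2.2. The method

We state the method in units where $\rho=1$ and the target accuracy is $4$. To pass to these units, put $\epsilon_0=\epsilon/4$ and $\ell=\sqrt{\epsilon_0/\rho}$, and replace each $f_i(x)$ by $f_i(\ell x)/(\epsilon_0\ell)$. This turns $(\Delta,L,\delta,\sigma)$ into $(8N,\,2L/\lambda,\,2\delta/\lambda,\,4\sigma/\epsilon)$.

In these units, let $M$ be the smallest integer with $M\ge20$ and
$$\Lambda:=M^2\ \ge\ 10^5\min\{L,\ \delta+\sigma^{1/2}K^{-1/4}+LK^{-1/2}\}.\tag{3}$$
Set $r=\Lambda/100$, $\eta=1/500$, and $P=\lceil400\sigma^2/(nKM)\rceil$. Worker 1 holds the state of the method and uses two routines.

**Global gradient.** In $\mathrm{Grad}(u)$, worker 1 announces $u$. Every worker averages $PK$ answers at $u$, and worker 1 receives the mean of these averages.

**Local solve.** Fix a point $y$. If $L\le\eta\Lambda$, set $\hat h\equiv0$ and $J=10^4$; no queries are needed. Otherwise set $J=\lfloor K/4\rfloor$, $\hat h(0)=0$, and
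$$\hat h(u)=\frac{\|u\|}{\eta\Lambda}\Big[g_1\Big(y+\eta\Lambda\frac{u}{\|u\|}\Big)-g_1(y)\Big].$$
Each evaluation makes two fresh queries and estimates $\nabla^2f(y)u$. Algorithm 1 therefore fits in one round.

**Algorithm 1: $\mathrm{Local}(y,g)$**

1. Set $z_0=(a_0,b_0)=(0,0)$ and $\alpha=1/(\eta\Lambda J)$.
2. For $k=0,\dots,J-1$, form $z_{k+1}=(a_{k+1},b_{k+1})$ by
$$a_{k+1}=a_k-\alpha\big[\Lambda a_k+\hat h(b_k)+2\Lambda b_k\big],\qquad b_{k+1}=b_k-\alpha\big[\Lambda b_k-\hat h(a_k)-2\Lambda a_k-g\big].$$
3. Let $\bar z=(\bar a,\bar b)=J^{-1}\sum_{k<J}z_k$. Return
$$v=\bar a+\mathrm{Sign}(\langle\bar a,\bar b\rangle)\,\bar b,\qquad \kappa=\min\Big\{1,\ \frac r{\max_{k\le J}\|z_k\|}\Big\}.$$

**Algorithm 2: Restarted momentum with local solves**

Start from $x=0$ and run $I=\lceil100\Delta\rceil$ epochs. Each epoch sets $m=0$ and repeats the following at most $M$ times.

1. Set $y=x-m/(2\Lambda)$ and $(v,\kappa)=\mathrm{Local}(y,\mathrm{Grad}(y))$.
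2. Set $w=y+v$ and $D=2(w-x)$.
3. If $\kappa<1$, draw a sign $\zeta$ with mean $\kappa$. Set $x\leftarrow x+\zeta\kappa D$ and $m\leftarrow0$, and abort the epoch.
4. Otherwise set $x\leftarrow x+D$ and $m\leftarrow m+\mathrm{Grad}(w)$. If $\|m\|>M$, abort the epoch.

Choose one epoch uniformly at random. If it was not aborted, output the average of its $M$ points $w$. Otherwise output its starting point.

Step 3 uses the stochastic sign of Jin et al. (2020) to shorten a long step. On a quadratic, its expected effect is exactly $\kappa^2$ times that of the full step, whatever the sign of the curvature.

### 2.3. Smoothness reduces the number of rounds

We return to the original units.

**Theorem 1.** *Let Assumptions 1–4 hold, let $N\ge1$, and put*
$$\bar\mu=1+\sqrt{\min\{L,\ \delta+\sqrt{\rho\sigma}\,K^{-1/4}+LK^{-1/2}\}/\lambda}.$$
*In the unrestricted model, Algorithm 2 succeeds within*
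$$R=\mathcal O\big(N(\bar\mu+s^2/n)\big)$$
*rounds. Suppose in addition that a bound $G_0\ge\max_i\|\nabla f_i(0)\|$ is known. Then a rounded version succeeds in the sign model within $\mathcal O\big(N(b\bar\mu+s^2/n)\big)$ rounds, where*
$$b=\mathcal O\Big(\log\Big(dn+N+\frac{L+\delta}\lambda+\frac{\sigma+G_0}\epsilon\Big)\Big).$$

The sample term $Ns^2/n$ carries no logarithm in either model. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, the theorem also bounds the $L_1$ measure used for sign methods.

## 3. The Limit of Local Steps

### 3.1. A lower bound for all algorithms

We say that $\epsilon$ is *small* if $N\ge C$ and $L\ge C\lambda$ for a sufficiently large absolute constant $C$.

**Theorem 2.** *Let $\epsilon$ be small. Suppose that an $R$-round randomized algorithm in the unrestricted model succeeds under Assumptions 1–4 in dimension $d$. If $d$ exceeds a fixed polynomial in $n,K,R,N,L/\lambda$ and $\epsilon/\sigma$, then the following hold.*

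*(i) Even if success is required only for a common distribution,*
$$R\ge cN\Big(\frac{\min\{s^2,\ s^{1/4},\ \sqrt{L/\lambda}\}}{\ln(en)}+\frac{s^2}n\Big).$$

*(ii) If $n\ge2$ and $\delta\ge C\lambda$, then $R\ge cN\sqrt{\min\{\delta,L\}/\lambda}$.*

*(iii) If $K=1$, then $R\ge cN\sqrt{L/\lambda}$, even for a common distribution.*

A method without local steps fixes all queries of a round when the round begins. With a common distribution, it is a method with $nK$ workers and one query each. By (iii), it needs order $\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$ rounds, however large its batches are.

Let $R^*$ be the least number of rounds that suffices in every dimension in the unrestricted model.

**Theorem 3.** *Let $\epsilon$ be small, $n\ge2$, and $L^4/(\rho\sigma)^2\le K\le\sigma^2/\epsilon^2$. Put*
$$\mu=\sqrt{\min\{L,\ \delta+\sqrt{\rho\sigma}\,K^{-1/4}\}/\lambda}.$$
*Under Assumptions 1–4,*
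$$cN\Big(\frac{\mu}{\ln(en)}+\frac{s^2}n\Big)\ \le\ R^*\ \le\ CN\Big(\mu+\frac{s^2}n\Big).$$

Suppose $\delta=0$ and $\sqrt{\rho\sigma}K^{-1/4}\le L$. Then the upper bound has order
$$\frac{\Delta\rho^{1/2}\sigma^{1/4}}{K^{1/8}\epsilon^{7/4}}+\frac{\Delta\rho^{1/2}\sigma^2}{nK\epsilon^{7/2}},$$
which does not involve $L$. At the other extreme, when $\delta$ has order $L$, local steps give no gain.

### 3.2. Towards linear speedup

By Theorems 1 and 2 with $n=K=1$, one worker needs order $T_1=N\sigma^2/\epsilon^2$ queries as $\epsilon\to0$. Linear speedup means $KR=\mathcal O(T_1/n)$.

**Corollary 1.** *Let Assumptions 1–3 hold with a common distribution. Suppose that $\epsilon$ is small and $n^{4/7}\epsilon\le\min\{L^2/\rho,\ \rho\sigma^2/L^2\}$.*

*(i) With $K=\lceil\sigma^2/(n^{8/7}\epsilon^2)\rceil$, Algorithm 2 has $KR=\mathcal O(T_1/n)$ and $R=\mathcal O(n^{1/7}N)$. In the sign model, both bounds grow by at most the factor $b$.*

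*(ii) Let $A\ge1$ and $n/\ln(en)\ge CA$. Every algorithm that succeeds in all dimensions with $KR\le AT_1/n$ has*
$$R\ge\frac{c\,(n/A)^{1/7}N}{\ln^{8/7}(en)}.$$

So the price of linear speedup grows polynomially with the number of workers, but only as a seventh root.

## 4. Concluding Remarks

Under second-order smoothness, local steps replace the smoothness constant $L$ by $\min\{L,\delta+\sqrt{\rho\sigma}K^{-1/4}\}$ in the round complexity. In the range of Theorem 3, no algorithm improves on this by more than a logarithm, and sign messages attain it within another.

The results have the following limits.

- The bounds differ by a factor $\log n$, and we do not claim tightness outside the stated range of $K$.
- The lower bound needs high dimension. Its oracle is an unbiased estimator as in Assumption 2, and it need not be the gradient of a sample loss.
- Algorithm 2 sends vectors as sequences of signs, but its update is not a majority vote. We make no claim that the algorithm of Sun et al. attains these rates.
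- The constants are not optimized, and we report no experiments.

## References

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Sekhari, A., and Sridharan, K. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Arnold, S., Manzagol, P.-A., Babanezhad, R., Mitliagkas, I., and Le Roux, N. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

Bullins, B., Patel, K. K., Shamir, O., Srebro, N., and Woodworth, B. A stochastic Newton algorithm for distributed convex optimization. *NeurIPS*, 2021.

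Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Erlangga, Y. A., Vuik, C., and Oosterlee, C. W. On a class of preconditioners for solving the Helmholtz equation. *Applied Numerical Mathematics*, 2004.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

Jiang, W., Li, Z., and Zhang, L. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.

Jiang, W., Yu, D., Yang, S., Yang, W., Li, Z., and Zhang, L. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091, 2025.

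Jin, R., Huang, Y., He, X., Wu, T., and Dai, H. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.

Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., and Scutari, G. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

Li, H. and Lin, Z. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *ICML*, 2022.

Monteiro, R. D. C. and Svaiter, B. F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

Patel, K. K., Wang, L., Woodworth, B., Bullins, B., and Srebro, N. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Patitucci, F., Jiang, R., and Mokhtari, A. Improving online-to-nonconvex conversion for smooth optimization via double optimism. Preprint, 2025.

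Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Sun, T., Wang, Q., Li, D., and Wang, B. Momentum ensures convergence of signSGD under weaker assumptions. *ICML*, 2023.

Tovmasyan, Z., Hanzely, S., Shulgin, E., Richtárik, P., and Stich, S. U. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

Woodworth, B. The minimax complexity of distributed optimization. arXiv:2109.00534, 2021.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

Yuan, H. and Ma, T. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

Zhou, D. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

---

# Supplementary Materials

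## A. Technical Lemmas

Lemmas 1 and 2 use the units and parameters of Section 2.2.

**Lemma 1 (local solve).** *Fix $y$ and $g$, and put $B=\nabla^2f(y)+2\Lambda\,\mathrm{Id}$. Let $(v,\kappa)=\mathrm{Local}(y,g)$. There is a random vector $e$ such that:*

*(a) $\kappa\|v\|\le\sqrt2\,r$ and $\|g+Bv\|\le\Lambda\|v\|+\sqrt2\,\|e\|$;*

*(b) $\mathbb E\kappa^2\|e\|^2\le\frac1{30}\Lambda^2\,\mathbb E\kappa^2\|v\|^2$;*

*(c) $\mathbb P(\kappa<1)\le2048\,r^{-2}\,\mathbb E\kappa^2\|v\|^2$.*

**Lemma 2 (energy).** *Suppose that every call of $\mathrm{Grad}$ satisfies, conditionally on the past,*
$$\|\mathbb E\,\mathrm{Grad}(u)-\nabla f(u)\|\le10^{-3},\qquad\mathbb E\|\mathrm{Grad}(u)-\nabla f(u)\|^2\le M/200.\tag{4}$$
*Let $\mathcal E=f(x)+\|m\|^2/(2\Lambda)$. From any state with $\|m\|\le M$, one pass through steps 1–4 of Algorithm 2 gives*
$$\mathbb E\,\mathcal E^+-\mathcal E\le-\frac\Lambda2\,\mathbb E\kappa^2\|v\|^2+\frac{0.04}M.$$

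**The hard function.** Fix three smooth functions of one variable.

- $\psi$ is even, equals $t^2/2$ on $[-1,1]$, has $0\le\psi''\le1$, and has $\psi''=0$ outside $[-2,2]$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\Phi$ is nondecreasing with values in $[0,30]$. It has $\Phi'\ge1$ on $[-24,2]$ and $\Phi'=0$ outside $[-25,3]$.

Take an integer $N_0\ge1$ and an even integer $M\ge2$, and put $Q=N_0(M+1)$. Index $y\in\mathbb R^Q$ by pairs $(k,j)$ with $1\le k\le N_0$ and $0\le j\le M$, in lexicographic order. We also write $y_1,\dots,y_Q$ for the coordinates in this order.

Assign masses $\omega_0=\omega_M=1$, and $\omega_j=1/M$ for $0<j<M$. Put $u_{k,j}=y_{k,j}/\sqrt{\omega_j}$ and $u_{0,M}=1$. Define
$$F(y)=\sum_{k=1}^{N_0}\Big[-\Psi(u_{k-1,M})\,\Phi(u_{k,0})+\sum_{j=1}^M M^6\,\psi\Big(\frac{u_{k,j}-u_{k,j-1}}{M^{5/2}}\Big)\Big].\tag{5}$$

We call the terms $\Psi\Phi$ *gates* and the terms $\psi$ *springs*. Together they form $Q$ *links*, and link $l$ involves only $y_{l-1}$ and $y_l$. The gates are the only strongly nonlinear terms, and they act on coordinates of unit mass. This keeps the third derivative bounded as $M$ grows.

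We use two versions of the local functions.

- In the *common* version, $F_i=F$ for all $i$.
- In the *split* version, which follows Arjevani and Shamir (2015), divide $n\ge2$ workers into groups of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Every worker keeps all gates. The first group keeps only the springs with odd $j$, and the second only those with even $j$. Each retained spring is multiplied by $n$ divided by the group size, a factor of at most $3$.

In both versions the $F_i$ average to $F$.

**Lemma 3 (hard function).** *There is an absolute constant $C_0\ge1$ such that the following hold.*

*(a) $|\partial_lF_i|\le C_0M^4$ and $\|\nabla^2F_i\|\le C_0M^2$. If $y_l=0$ for all $l>j$, then $\partial_lF_i(y)=0$ for all $l>j+1$. In that case $\partial_{j+1}F_i(y)=0$ as well, unless $F_i$ contains link $j+1$.*

*(b) For some $\varrho\le CM^4\sqrt Q$ and every $d\ge Q$, there is a smooth map $\pi:\mathbb R^d\to\mathbb R^d$ with $\|\pi\|\le2\varrho$ and symmetric Jacobian of norm at most $1$, with the following properties. For any $U\in\mathbb R^{d\times Q}$ with orthonormal columns, let*
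$$h_i(x)=F_i(U^\top\pi(x))+\|x\|^2/48,\qquad h=\frac1n\sum_ih_i.$$
*Then $h(0)-\inf h\le30N_0$. The maps $\nabla h$ and $\nabla h_i-\nabla h$ are $C_0M^2$-Lipschitz, and $\nabla^2h$ is $C_0$-Lipschitz.*

*(c) If the last coordinate of $U^\top\pi(x)$ is less than $1$, then $\|\nabla h(x)\|>1/3$.*

## B. Proof of Theorem 1

We work in the units of Section 2.2.

The unrounded routine $\mathrm{Grad}$ is unbiased, with variance at most $\sigma^2/(nKP)\le M/400$. In the sign model, we round the announced point, the workers' averages, and their mean. We choose grids fine enough that each of the three roundings changes the mean or the value of the result by at most $1/3000$. For now the grids have unlimited range. Since $M\ge20$, condition (4) holds in both models.

**Progress in one epoch.** Let $S$ be the sum of $\kappa^2\|v\|^2$ over the passes of an epoch. At the start of the epoch $\mathcal E=f(x)$. If the epoch aborts in step 4, then $\|m\|^2/(2\Lambda)>1/2$ at its end. Summing Lemma 2 over at most $M$ passes gives
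$$\mathbb E[f(x_{\rm end})-f(x_{\rm start})]\le-\tfrac12\mathbb P(\text{abort in step 4})-\tfrac\Lambda2\,\mathbb ES+0.04.$$

By Lemma 1(c), $r=\Lambda/100$ and $\Lambda\ge400$,
$$\tfrac12\mathbb P(\text{abort in step 3})\le1.024\cdot10^7\,\Lambda^{-2}\,\mathbb ES\le\tfrac\Lambda4\,\mathbb ES.$$
Now sum over all epochs and use $I\ge100\Delta$. For the uniformly chosen epoch,
$$\tfrac12\mathbb P(\text{abort})+\tfrac\Lambda4\,\mathbb ES\le0.05.$$
Hence $\mathbb P(\text{abort})\le0.1$. By Markov's inequality, $\mathbb P(MS>1/4)\le0.8/M\le0.04$.

Let $\Xi$ be the sum of the centered errors of the calls $\mathrm{Grad}(w)$ in the chosen epoch. These errors are martingale differences, so $\mathbb E\|\Xi\|^2\le M^2/200$. Thus $\mathbb P(\|\Xi\|>M/2)\le0.02$.

**The output.** With probability at least $0.84$, none of these three events occurs. In that case the epoch has $M$ passes, all with $\kappa=1$, and it ends with $\|m\|\le M$. Therefore
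$$\Big\|\frac1M\sum_{t=1}^M\nabla f(w_t)\Big\|\le1+\frac12+10^{-3}.$$

Each $w_t$ is the midpoint of a step $D_t$, and $\|D_t\|\le1/M+2\|v_t\|$. So all $w_t$ lie on a path of length at most $1+2\sqrt{MS}\le2$. Expand $\nabla f$ around their average $\bar w$. The linear terms cancel, which leaves
$$\Big\|\nabla f(\bar w)-\frac1M\sum_t\nabla f(w_t)\Big\|\le\frac1{2M}\sum_t\|w_t-\bar w\|^2\le2.$$
Hence $\|\nabla f(\bar w)\|\le4$, which is the target accuracy.

**Rounds.** There are at most $IM$ passes, each taking $2P+\mathcal O(1)$ rounds. The total is $\mathcal O(I(M+\sigma^2/(nK)))$. In the original units this is $\mathcal O(N(\bar\mu+s^2/n))$.

**Signs.** By Lemma 1(a), every announced point has norm at most $X=IM(1+3r)$. We round toward zero, which preserves this bound. A worker's average therefore has mean of norm at most $G_0+(L+\delta)X$ and variance at most $\sigma^2$.

At most $2nIM$ averages are sent. By Chebyshev's inequality and a union bound, with probability at least $0.99$ all of them have norm at most
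$$G_0+(L+\delta)X+10\sigma\sqrt{2nIM}.$$
Limit the grids for the averages to this range. This changes the run with probability at most $0.01$, so the success probability remains above $2/3$.

Every transmitted vector now has $\mathcal O(b)$ bits per coordinate, so it consists of $\mathcal O(b)$ sign vectors. A pass needs a bounded number of transmissions through the server, and hence $2P+\mathcal O(b)$ rounds. ∎

## C. Proof of Theorem 2

### C.1. The instance and its oracle

Let $U$ be uniformly distributed among matrices with orthonormal columns $U_1,\dots,U_Q$. Fix $q\in(0,1]$ and $a\in(0,1)$, and put $q'=1/(100nKR)$.

At a query $x$, let $y=U^\top\pi(x)$. Let $j$ be the last index with $|y_j|>a$, or $0$ if there is none. Let $\hat y$ be $y$ with all coordinates after $j$ set to zero. Worker $i$ draws independent variables $\zeta\sim\mathrm{Bernoulli}(q)$ and $\zeta'\sim\mathrm{Bernoulli}(q')$, and receives
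$$\frac x{24}+\nabla\pi(x)\,U\Big[\nabla F_i(\hat y)+\Big(\frac\zeta q-1\Big)\partial_{j+1}F_i(\hat y)\,\mathbf e_{j+1}+\frac{\zeta'}{q'}\big(\nabla F_i(y)-\nabla F_i(\hat y)\big)\Big].\tag{6}$$
Here $\mathbf e_{j+1}$ is a coordinate vector, and the middle term is omitted when $j=Q$.

The mean of (6) is $\nabla h_i(x)$. By Lemma 3(a) and $\|y-\hat y\|\le a\sqrt Q$, its variance is at most
$$C_0^2M^8\,\frac{1-q}q+\frac{C_0^2M^4a^2Q}{q'}.$$

Put $C_1=\sqrt{3C_0}$ and $\ell=C_1\sqrt{\epsilon/\rho}$. Define $f_i(x)=3\epsilon\ell\,h_i(x/\ell)$, and scale the oracle accordingly. Choose
$$N_0=\Big\lfloor\frac N{90C_1}\Big\rfloor,\qquad q=\min\Big\{1,\frac{18C_0^2M^8\epsilon^2}{\sigma^2}\Big\},\qquad a^2=\min\Big\{\frac14,\frac{q'\sigma^2}{18C_0^2M^4Q\epsilon^2}\Big\}.$$
Then $\nabla^2f$ is $\rho$-Lipschitz, the initial gap is at most $\Delta$, and the variance is at most $\sigma^2$. The smoothness and similarity constants are at most $C_1\lambda M^2$, and the similarity constant is zero in the common version.

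Because $\epsilon$ is small, $Q\ge cNM$, and the choice $M=2$ satisfies Assumption 1. By Lemma 3(c), an $\epsilon$-stationary output must have $y_Q\ge1$. From now on we use the unscaled variables.

### C.2. What the workers can learn

Give each worker a *level*, initially $0$. A query by worker $i$ at level $l<Q$ raises its level to $l+1$ if $\zeta=1$ and $F_i$ contains link $l+1$. After each round, every worker takes the largest current level. We may assume that all $K$ queries are made. The levels then depend only on the variables $\zeta$.

Condition on these variables and on the algorithm's randomness. Define an *ideal run* in which a query at level $l$ is answered by (6), with $\zeta'=0$ and with $y$ replaced by $(y_1,\dots,y_l,0,\dots,0)$.

By Lemma 3(a), such an answer involves only $U_1,\dots,U_l$, and also $U_{l+1}$ if the level rises. By induction, every query made at level $l$ in the ideal run is a function of $U_1,\dots,U_l$. The same holds for the output, with $l$ the final level.

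Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. Since $\|\pi\|\le2\varrho$, concentration on the sphere gives, for every such point $x$ and every $l'>l$,
$$\mathbb P\big(|\langle U_{l'},\pi(x)\rangle|>a\big)\le2\exp\Big(-\frac{(d-Q)a^2}{8\varrho^2}\Big).$$
Suppose that
$$d\ge Q+8\varrho^2a^{-2}\ln\big(200Q(nKR+1)\big).$$
This threshold is polynomial in the stated parameters. By a union bound, with probability at least $0.99$ none of these inner products exceeds $a$ in absolute value. Also, with probability at least $0.99$ all $\zeta'$ vanish.

When both events occur, the real and ideal runs agree, by induction on the queries. If in addition the final level is below $Q$, then the output has $|y_Q|\le a<1$ and is not $\epsilon$-stationary.

Suppose the largest level rises by at most $\Gamma$ per round in expectation. Markov's inequality then bounds the success probability, averaged over $U$, by $R\Gamma/Q+0.02$. An algorithm that succeeds for every $U$ must therefore have
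$$R\ge\frac Q{2\Gamma}\ge\frac{cNM}\Gamma.\tag{7}$$

### C.3. Choice of $M$

**(i)** Use the common version. In one round, the largest level rises by at most the maximum of $n$ binomial variables $X_i$ with parameters $(K,q)$. By Jensen's inequality,
$$\mathbb E\max_iX_i\le\ln\big(n\,\mathbb Ee^{X_1}\big)\le\ln n+2Kq.$$
Also $\mathbb E\max_iX_i\le nKq$. By the choice of $q$, we have $Kq\le CM^8/s^2$.

Taking $M=2$ and $\Gamma=nKq$ in (7) gives $R\ge cNs^2/n$.

Next let $M$ be the largest even integer not exceeding $\min\{s^{1/4},\sqrt{L/(C_1\lambda)}\}$, or $M=2$ if that minimum is less than $2$. Assumption 1 holds, and $Kq\le C\max\{1,s^{-2}\}$. So we may take $\Gamma=C\ln(en)\max\{1,s^{-2}\}$, and (7) gives
$$R\ge cN\min\{s^2,\ s^{1/4},\ \sqrt{L/\lambda}\}/\ln(en).$$
Averaging the two bounds proves (i).

**(ii)** Use the split version, with $M$ the largest even integer such that $C_1\lambda M^2\le\min\{\delta,L\}$. Any three consecutive links include springs of both parities. Hence no worker gains more than two levels in a round, and (7) applies with $\Gamma=2$.

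**(iii)** Use the common version, with $M$ the largest even integer such that $C_1\lambda M^2\le L$. When $K=1$, (7) applies with $\Gamma=1$. ∎

## D. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** The lower limit on $K$ gives $LK^{-1/2}\le\sqrt{\rho\sigma}K^{-1/4}$. The upper limit gives $s\ge1$, and hence $\mu\ge1$. So $\bar\mu\le3\mu$, and Theorem 1 gives the upper bound.

For the lower bound, note that $\sqrt{\rho\sigma}K^{-1/4}=\lambda\sqrt s$. Therefore
$$\mu\le\min\{s^{1/4},\sqrt{L/\lambda}\}+\sqrt{\min\{\delta,L\}/\lambda}.$$
Theorem 2(i) covers the first summand and the term $s^2/n$. If $\delta\ge C\lambda$, then Theorem 2(ii) covers the second summand. Otherwise the second summand is at most a constant times the first. ∎

**Corollary 1.** (i) The minimum in the hypothesis is at most the geometric mean of its two entries, so $n^{4/7}\epsilon\le\sigma$. Hence $K\le2\sigma^2/(n^{8/7}\epsilon^2)$.

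Also $s^2\le n^{8/7}$, so both $s^{1/4}$ and $s^2/n$ are at most $n^{1/7}$. Finally,
$$\frac{L}{\lambda\sqrt K}\le n^{4/7}\frac{L\sqrt\epsilon}{\sigma\sqrt\rho}\le n^{2/7}.$$
Theorem 1 gives $R=\mathcal O(n^{1/7}N)$, and multiplying by $K$ gives $KR=\mathcal O(T_1/n)$.

(ii) The time bound says that $s^2\ge nR/(AN)$. Consider which entry attains the minimum in Theorem 2(i).

- If it is $s^2$, then $n/\ln(en)\le A/c$, which is excluded.
- If it is $\sqrt{L/\lambda}$, the claim follows from $\sqrt{L/\lambda}\ge n^{1/7}$.
- If it is $s^{1/4}$, then $(R/N)^{7/8}\ge c\,(n/A)^{1/8}/\ln(en)$, which is the claim. ∎

## E. Proofs of Technical Lemmas

### E.1. Proof of Lemma 1

**The estimator.** Put $H=\nabla^2f(y)$. We first check that
$$\|\mathbb E\hat h(u)-Hu\|\le\eta\Lambda\|u\|,\qquad\mathbb E\|\hat h(u)-\mathbb E\hat h(u)\|^2\le\eta^3\Lambda^2J\|u\|^2,\qquad(L+3\Lambda)^2\le\eta\Lambda^2J.\tag{8}$$
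If $L\le\eta\Lambda$, all three are immediate.

Otherwise the minimum in (3) is its second entry. Then $\delta\le10^{-5}\Lambda$, $\sigma^2\le10^{-20}\Lambda^4K$, and $L\le10^{-5}\Lambda\sqrt K$. In particular $\sqrt K>200$ and $J\ge K/8$.

Assumptions 3 and 4 bound the bias by $(\eta\Lambda/2+\delta)\|u\|$. The variance is at most $2\sigma^2\|u\|^2/(\eta\Lambda)^2$. Finally, $L+3\Lambda\le1501L$. Substituting the preceding bounds gives (8).

**The shifted system.** Define
$$\mathcal A(a,b)=(\Lambda a+Bb,\ \Lambda b-Ba).$$
Since $B$ is symmetric, $\langle\mathcal Az,z\rangle=\Lambda\|z\|^2$. Hence $\|\mathcal Az\|\ge\Lambda\|z\|$. Also $\|\mathcal A\|\le L+3\Lambda$. Let
$$z^*=\mathcal A^{-1}(0,g),\qquad Z=\|z^*\|,\qquad e=(e_1,e_2)=\mathcal A(\bar z-z^*).$$
If $g=0$, all iterates vanish and there is nothing to prove. So assume $Z>0$.

**Part (a).** Write $\varsigma=\mathrm{Sign}(\langle\bar a,\bar b\rangle)$. The definition of $e$ gives $B\bar b=e_1-\Lambda\bar a$ and $g+B\bar a=\Lambda\bar b-e_2$. Therefore
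$$g+Bv=\Lambda(\bar b-\varsigma\bar a)+\varsigma e_1-e_2.$$
The choice of $\varsigma$ ensures that
$$\|\bar b-\varsigma\bar a\|\le\|\bar z\|\le\|v\|\le\sqrt2\,\|\bar z\|.$$
Since $\kappa\|\bar z\|\le r$, part (a) follows.

**Stability.** The iteration has the form
$$z_{k+1}=z_k-\alpha\big[\mathcal A(z_k-z^*)+\beta_k+\xi_k\big].\tag{9}$$
By (8), the bias $\beta_k$ is determined by the past and satisfies $\|\beta_k\|\le\eta\Lambda\|z_k\|$. The noise $\xi_k$ is conditionally centered, with $\mathbb E_k\|\xi_k\|^2\le\eta^3\Lambda^2J\|z_k\|^2$.

Put $\theta=\alpha\Lambda/2=1/(2\eta J)$ and $V_k=\|z_k-z^*\|^2$. The last bound in (8) gives $\alpha\|\mathcal A\|^2\le\Lambda$. Thus $\|\mathrm{Id}-\alpha\mathcal A\|\le\sqrt{1-\alpha\Lambda}\le1-\theta$. By convexity of the square,
$$\mathbb E_kV_{k+1}\le(1-\theta)V_k+4\theta\eta^2\|z_k\|^2+2\theta\eta^2\|z_k\|^2\le V_k+12\theta\eta^2Z^2\le V_k+\frac{Z^2}J.$$
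The second inequality uses $\|z_k\|^2\le2V_k+2Z^2$.

So $V_k+(1-k/J)Z^2$ is a nonnegative supermartingale that starts at $2Z^2$. It follows that
$$\mathbb E\|z_k\|^2\le6Z^2,\qquad\mathbb P\big(\max_kV_k\ge t^2\big)\le2Z^2/t^2.\tag{10}$$

**The residual.** Summing (9) gives
$$e=-\eta\Lambda z_J-\frac1J\sum_{k<J}\beta_k-\frac1J\sum_{k<J}\xi_k.\tag{11}$$
By (10) and the orthogonality of the $\xi_k$,
$$(\mathbb E\|e\|^2)^{1/2}\le3\sqrt6\,\eta\Lambda Z\le8\eta\Lambda Z.$$

We also need a bound on $\kappa e$ that does not involve $Z$. After multiplication by $\kappa$, each of the first two terms of (11) has norm at most $\eta\Lambda r$. For the third, put
$$\kappa_k=\min\{1,\ r/\max_{j\le k}\|z_j\|\},\qquad W_j=\sum_{k<j}\kappa_k\xi_k.$$
Then $W$ is a martingale with $\mathbb E\|W_J\|^2\le\eta^3\Lambda^2J^2r^2$.

The ratios $\kappa/\kappa_k$ are nondecreasing in $k$ and lie in $[0,1]$. Summation by parts therefore gives $\kappa\|\sum_k\xi_k\|\le2\max_j\|W_j\|$. Doob's inequality now yields $(\mathbb E\kappa^2\|e\|^2)^{1/2}\le6\eta\Lambda r$.

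With $Z_r=\min\{Z,r\}$, the two estimates combine to
$$\mathbb E\kappa^2\|e\|^2\le64\eta^2\Lambda^2Z_r^2.\tag{12}$$

**Parts (b) and (c).** By (10), we have $\max_k\|z_k\|\le4Z$ with probability at least $7/9$. Since $\|\bar z-z^*\|\le\|e\|/\Lambda$, we have $\|\bar z\|\ge Z/2$ with probability at least $1-256\eta^2$.

Both events hold with probability greater than $1/2$, and then $\kappa\|v\|\ge Z_r/8$. Hence
$$\mathbb E\kappa^2\|v\|^2\ge Z_r^2/128.\tag{13}$$
Part (b) follows from (12), (13) and $8192\eta^2<1/30$.

Finally, $\mathbb P(\kappa<1)\le16Z_r^2/r^2$. This is trivial if $Z\ge r/4$, and otherwise it follows from (10) with $t=3r/4$. Together with (13), this proves (c). ∎

### E.2. Proof of Lemma 2

We have $D=2v-m/\Lambda$. Expanding the squares shows that, for every vector $G$,
$$\langle G,D\rangle+\frac{\|m+G\|^2-\|m\|^2}{2\Lambda}=\frac{\|G+2\Lambda v\|^2}{2\Lambda}-2\Lambda\|v\|^2=:\Theta(G).\tag{14}$$
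Also $\|x-y\|\le1/(2M)$ and $\|D\|\le1/M+2\|v\|$. Write $g=\mathrm{Grad}(y)$, $\iota=g-\nabla f(y)$ and $H=\nabla^2f(y)$. Condition on $g$ and on the run of $\mathrm{Local}$.

**Case $\kappa=1$.** Let $G=\mathbb E\,\mathrm{Grad}(w)$. Taylor's theorem at the midpoint $w$ gives
$$f(x+D)-f(x)\le\langle\nabla f(w),D\rangle+\|D\|^3/24.$$
By (4) and (14),
$$\mathbb E\,\mathcal E^+-\mathcal E\le\Theta(G)+10^{-3}\|D\|+\frac{\|D\|^3}{24}+\frac1{400M}.$$

Here $\|v\|\le\sqrt2\,r$. Thus $\|D\|^3/24\le1/(6M^3)+0.02\Lambda\|v\|^2$. Also
$$10^{-3}\|D\|\le10^{-3}/M+0.01\Lambda\|v\|^2+10^{-4}/\Lambda.$$
Finally, Assumption 3 and (4) give
$$\|G-\nabla f(y)-Hv\|\le\|v\|^2/2+10^{-3}\le r\|v\|+10^{-3}.$$

**Case $\kappa<1$.** Let $\phi$ be the second-order Taylor polynomial of $f$ at $y$, and put $G=\nabla\phi(w)=\nabla f(y)+Hv$. Since $\mathbb E\zeta=\kappa$ and $\zeta^2=1$,
$$\mathbb E\,\phi(x+\zeta\kappa D)-\phi(x)=\kappa^2\langle\nabla\phi(x),D\rangle+\tfrac12\kappa^2\langle D,HD\rangle=\kappa^2\langle G,D\rangle.$$
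Resetting $m$ changes the energy by
$$-\frac{\|m\|^2}{2\Lambda}\le\kappa^2\,\frac{\|m+G\|^2-\|m\|^2}{2\Lambda}.$$
The two Taylor remainders total at most
$$\tfrac16\Big[\Big(\frac1{2M}\Big)^3+\Big(\frac3{2M}+2\kappa\|v\|\Big)^3\Big]\le\frac3{M^3}+6\kappa^3\|v\|^3\le\frac3{M^3}+0.09\Lambda\kappa^2\|v\|^2.$$

**Both cases.** Since $M\ge20$, we have shown that
$$\mathbb E\,\mathcal E^+-\mathcal E\le\kappa^2\Theta(G)+0.09\Lambda\kappa^2\|v\|^2+\frac{0.01}M.$$
In both cases, Lemma 1(a) gives
$$\|G+2\Lambda v\|\le1.01\Lambda\|v\|+\sqrt2\,\|e\|+\|\iota\|+10^{-3}.$$
Squaring, we obtain
$$\Theta(G)\le-0.975\Lambda\|v\|^2+\frac{4\|e\|^2+4\|\iota\|^2+4\cdot10^{-6}}\Lambda.$$

Now take the remaining expectations. Apply Lemma 1(b) conditionally on $g$, and use $\mathbb E\|\iota\|^2\le M/200$. The coefficient of $\Lambda\,\mathbb E\kappa^2\|v\|^2$ is at most $-0.975+0.09+4/30<-1/2$. The other terms total less than $0.04/M$. ∎

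### E.3. Proof of Lemma 3

**Part (a).** Put $t_{k,j}=(u_{k,j}-u_{k,j-1})/\sqrt M$. The matrix of the linear map $y\mapsto t$ has entries of size at most $1$, with at most two nonzero entries in each row and column. So its norm is at most $2$.

A spring equals $M^6\psi(t_{k,j}/M^2)$. Its first three derivatives in $t_{k,j}$ are bounded by $2M^4$, $M^2$ and $C$. The gates act on disjoint sets of at most two unit-mass coordinates, and their derivatives are bounded. Hence
$$|\partial_lF_i|\le CM^4,\qquad\|\nabla^2F_i\|\le CM^2,\qquad\|\nabla^3F_i\|\le C.$$
A link whose two coordinates both vanish has zero gradient, because $\psi'(0)=\Psi(0)=\Psi'(0)=0$. This gives the remaining claims in (a).

**Part (b).** Let $G=CM^4\sqrt Q$, with $C\ge1$, bound every $\|\nabla F_i\|$. Put $\varrho=24(G+1)$. Fix a smooth, concave, nondecreasing function $\chi$ with $\chi(t)=t$ on $[0,1]$ and $\chi(t)=2$ on $[3,\infty)$. Define
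$$\pi(x)=\varrho\,\chi(\|x\|/\varrho)\,\frac x{\|x\|},\qquad\pi(0)=0.$$
Then $\pi(x)=x$ for $\|x\|\le\varrho$. Its Jacobian is symmetric, with eigenvalues in $[0,1]$. Moreover $\|\nabla^2\pi\|\le C/\varrho$ and $\|\nabla^3\pi\|\le C/\varrho^2$, with constants independent of $d$.

The chain rule gives
$$\|\nabla^2h_i\|\le C(M^2+G/\varrho+1)\le CM^2,\qquad\|\nabla^3h_i\|\le C(1+M^2/\varrho+G/\varrho^2)\le C.$$
The springs are nonnegative and vanish at $0$, and each gate lies in $[-30,0]$. Thus $h(0)-\inf h\le30N_0$.

**Part (c).** If $\|x\|>\varrho$, then $\|\nabla h(x)\|\ge\varrho/24-G=1$. Otherwise $y=U^\top x$, and
$$U^\top\nabla h(x)=\nabla F(y)+y/24.$$
Let $k$ be the first block with $u_{k,M}<1$. It exists by hypothesis, and $\Psi(u_{k-1,M})=1$. Put
$$\varphi_j=\min\{1,\max\{0,2-u_{k,j}\}\},$$
so that $\varphi_M=1$.

Differentiate $F(y)+\|y\|^2/48$ along the vector with entries $\sqrt{\omega_j}\,\varphi_j$ in block $k$ and zeros elsewhere. This vector has norm at most $\sqrt3$. We bound the contributions in turn.

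*Springs.* The value $\varphi_j$ is a nonincreasing, $1$-Lipschitz function of $u_{k,j}$ with range $[0,1]$. Also $\psi'$ is odd, with $\psi'(t)\ge\min\{t,1\}$ for $t\ge0$. Spring $j$ therefore contributes at most $-M(\varphi_j-\varphi_{j-1})^2$. By the Cauchy–Schwarz inequality, the springs together contribute at most $-(1-\varphi_0)^2$.

*Outgoing gate.* Its contribution is nonpositive, since $\Psi'\ge0$ and $\Phi\ge0$.

*Incoming gate and the quadratic term at $j=0$.* These contribute
$$\big(u_{k,0}/24-\Phi'(u_{k,0})\big)\varphi_0\le-\varphi_0+\tfrac1{12}.$$
To see this, consider separately $u_{k,0}<-24$, $u_{k,0}\in[-24,2]$, and $u_{k,0}>2$.

*Remaining quadratic terms.* We have $u_{k,j}\varphi_j\le1$ and $\sum_{j\ge1}\omega_j\le2$, so these contribute at most $1/12$.

The directional derivative is thus at most
$$-(1-\varphi_0)^2-\varphi_0+\tfrac16\le-\tfrac7{12}.$$
Hence $\|\nabla h(x)\|\ge7/(12\sqrt3)>1/3$. ∎
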